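# A short proof of the limit theorem for smoothed cross-validation

Claude

*Autonomous unpublished manuscript*

**Summary.** Hall, Marron and Park (1992) found the limit distribution of the smoothed cross-validation bandwidth for a kernel density estimator. They assume compactly supported, suitably smooth kernels and density, and a nonrandom pilot bandwidth $g\to0$ such that the ratio of the optimal bandwidth to $g$ has a finite limit. We give a short proof of their theorem with the same conditions, constants and remainder. In the frequency domain, one formula describes the criterion and its first two derivatives. Bias and variance then follow from Parseval's identity, and uniformity in the bandwidth from the Cauchy–Schwarz inequality. We also prove consistency of the minimizer over all positive bandwidths, which the original argument takes for granted.

## 1 Introduction

Least squares cross-validation, due to Rudemo (1982) and Bowman (1984), selects an asymptotically optimal bandwidth (Stone 1984), but its relative error decreases very slowly (Hall and Marron 1987a). Hall, Marron and Park (1992), referred to below as HMP, showed that smoothing the criterion with a pilot kernel can improve the rate as far as $n^{-1/2}$. Their main result, Theorem 3.1, gives the bias, the variance and the asymptotic normality of the selected bandwidth.

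The proof in HMP rests on seven lemmas. Four of these compute the variance, through multiple integrals involving the two kernels and their derivatives. Two others, a bias estimate and a uniform bound for the differentiated criterion, are referred to earlier papers, as is the central limit argument. Consistency of the selected bandwidth is used without proof.

Later work has treated variants of the method. Jones, Marron and Park (1991) let the pilot bandwidth depend on the main bandwidth, and Cao (1993) studied the smoothed bootstrap version. Duong and Hazelton (2005) and Chacón and Duong (2011) considered bandwidth matrices. The work closest to ours in technique is that of Chiu (1991), who analysed cross-validation and a stabilized version of it through the sample characteristic function. Chiu (1996) observed that several selectors have a common form in those terms. We start from the same representation.

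Our purpose is to show that this representation, combined with the three observations in Sect. 2.2, gives a short and complete proof under the conditions of HMP. The four variance lemmas reduce to two applications of dominated convergence, which cover both ranges of the pilot bandwidth together. The uniform bound reduces to one inequality. Beyond textbook analysis and probability, we quote only the martingale central limit theorem, and we verify its hypotheses.

Several ingredients have precedents. The statistics that arise are estimators of an integrated squared density derivative, as in Hall and Marron (1987b) and Bickel and Ritov (1988). Giné and Nickl (2008) use Fourier methods for the bias of an estimator of this type. Lemma 4.1 is an empirical version of a lower bound of Stone (1984) for integrated squared bias. Lemma 4.3 follows the martingale method of Hall (1984); Robins et al. (2016) give another approach when the degenerate part dominates.

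Section 2 defines the criterion and explains the argument. The results are stated in Sect. 3 and proved in Sect. 4.

## 2 Definitions and ideas

### 2.1 The criterion

Let $X,X_1,X_2,\ldots$ be independent with density $f$. Write $K_h=K(\cdot/h)/h$ and $R(F)=\int F^2$. The estimator $n^{-1}\sum_{i=1}^nK_h(x-X_i)$ has mean integrated squared error

$$\mathrm{MISE}(h)=(nh)^{-1}R(K)+R(K_h*f-f)-n^{-1}R(K_h*f).\tag{2.1}$$

Given a pilot kernel $L$ and a nonrandom pilot bandwidth $g=g(n)$, put $D=K_h*L_g-L_g$ and

$$\mathrm{SCV}_g(h)=(nh)^{-1}R(K)+\frac1{n(n-1)}\sum_{i\ne k}\int D(x-X_i)D(x-X_k)\,dx.\tag{2.2}$$

This is the form used in Sect. 5.2 of HMP. For symmetric kernels it agrees with their convolution formula, but we do not assume symmetry. Let $h_0$ and $\hat h$ denote minimizers of (2.1) and (2.2) over $0<h<\infty$. Any measurable choice is allowed, and $\hat h$ may be defined arbitrarily when no minimizer exists.

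### 2.2 The frequency domain

Write $\tilde F(t)=\int e^{\mathrm itx}F(x)\,dx$, and define

$$w=|1-\tilde K|^2,\qquad \Lambda=|\tilde L|^2,\qquad \hat\psi(t)=\frac1{n(n-1)}\sum_{i\ne k}\cos t(X_i-X_k),\qquad \psi=E\hat\psi=|\tilde f|^2.$$

By Parseval's identity, $R(K_h*f-f)=(2\pi)^{-1}\int w(ht)\psi(t)\,dt$ and

$$\mathrm{SCV}_g(h)=(nh)^{-1}R(K)+\frac1{2\pi}\int w(ht)\Lambda(gt)\hat\psi(t)\,dt.\tag{2.3}$$

We use three features of this formula.

First, $\hat\psi$ is nearly nonnegative. If $f$ is supported in an interval of length $d$, then with probability one

$$\hat\psi(t)\ge\frac12\quad\text{for }|t|\le1/d,\qquad \hat\psi(t)=\frac{|\sum_ke^{\mathrm itX_k}|^2-n}{n(n-1)}\ge-\frac1{n-1}\quad\text{for all }t.\tag{2.4}$$

This gives a nonrandom lower bound for the criterion, which rules out bandwidths of the wrong order.

Second, $h$ enters the integral only through the smooth function $w$. Since $\Lambda$ contains two copies of $\tilde L$, one derivative of $L$ permits two derivatives in $h$. A variance bound for the second derivative then controls the first derivative uniformly.

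Third, the mean of the criterion has the same form as the criterion itself. We therefore compare both $\hat h$ and $h_0$ with the minimizer of the mean. The bias calculation becomes nonrandom, and the random part needs only a first order approximation.

## 3 Main theorems

Assume $\int K=\int L=1$, and put $\kappa_j=(-1)^j(j!)^{-1}\int x^jK(x)\,dx$ and $\lambda_j=(-1)^j(j!)^{-1}\int x^jL(x)\,dx$. Let $r\ge2$ be an integer and $s\ge2$ an even integer. The conditions are numbered as in HMP.

(3.1) $\kappa_1=\cdots=\kappa_{r-1}=0$, $\kappa_r\ne0$, and $\lambda_1=\cdots=\lambda_{s-1}=0$.

(3.2) $K$ and $L$ are compactly supported, and $K$, $L$ and $L'$ are Hölder continuous.

(3.3) $L$ has $r$ continuous derivatives.

(3.4) With $m=r+s/2$, the density $f$ has compact support and $\max(2r,m)$ bounded derivatives, and $|f^{(m)}(x)-f^{(m)}(y)|\le C|x-y|^q$ for all $x\ne y$, where $0\le q\le1$.

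Put $\nu=m-r+q$. The constants $c_1,\ldots,c_4$ are given at the end of this section.

**Theorem 3.1** (Hall, Marron and Park). *Assume (3.1), (3.2) and (3.4), and that $g\to0$ and $h_0/g\to c$, where $0\le c<\infty$. If $c=0$, assume (3.3) as well. Then $\mathrm{SCV}_g$ attains its minimum with probability tending to one, and*

$$\frac{\hat h-h_0}{h_0}=c_1^{-1}n^{2(r-1)/(2r+1)}h_0^{2r-2}\Big\{\big(c_2n^{-2}g^{-(4r+1)}+c_3n^{-1}\big)^{1/2}Z_n+c_4g^s+O(g^{2\nu})\Big\},\tag{3.5}$$

*where $Z_n\to N(0,1)$ in distribution and the term $O(g^{2\nu})$ is nonrandom.*

*Remark 3.1.* In HMP the assumption $g\to0$ appears in the lemmas rather than in the statement of the theorem.

*Remark 3.2.* We do not use the Hölder continuity in (3.2). It is enough that the kernels have compact support, $K$ is bounded and $L'$ is continuous. In particular, $K$ may be the uniform kernel.

HMP also state, without proof, a rate for rougher densities. It follows from the same estimates. Replace (3.4) by the following condition, and again put $\nu=m-r+q$.

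(3.4′) For some integer $m$ with $r\le m\le2r-1$, the density $f$ has compact support and $m$ derivatives, and $f^{(m)}$ satisfies the inequality in (3.4).

**Theorem 3.2** (Hall, Marron and Park). *Assume the conditions of Theorem 3.1 with (3.4′) in place of (3.4), and let $s>2\lfloor\nu\rfloor+2$. Then*

$$(\hat h-h_0)/h_0=O_p\big\{\big(n^{-2}g^{-(4r+1)}+n^{-(2\nu+1)/(2r+1)}+g^{4\nu}\big)^{1/2}\big\}.$$

The constants in Theorem 3.1 are as follows.

(i) The function $A(\tau)=R(K)/\tau+\kappa_r^2R(f^{(r)})\tau^{2r}$ has $A''>0$ on $(0,\infty)$ and a unique minimizer $\tau_1$. Put $c_1=A''(\tau_1)$. This is the definition of HMP after the substitution $h=\tau n^{-1/(2r+1)}$.

(ii) If $c=0$, put $c_2=8r^2\kappa_r^4R(f)R(L^{(r)}*L^{(r)})$. If $c>0$, let $F_0=K_c*L-L$, $F_1=\partial F_0/\partial c$ and $F_{ij}(x)=\int F_i(y)F_j(x+y)\,dy$, and put

$$c_2=4c^{-(4r-2)}R(f)\int(F_{11}F_{00}+F_{10}F_{01}).$$

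The integral is $C(c,1,1,0,0)+C(c,1,0,0,1)$ in the notation of HMP.

(iii) $c_3=16r^2\kappa_r^4\{\int(f^{(2r)})^2f-R(f^{(r)})^2\}$. Since $Ef^{(2r)}(X)=(-1)^rR(f^{(r)})$, the quantity in braces is $\operatorname{var}f^{(2r)}(X)$.

(iv) $c_4=(-1)^{(s/2)+1}4r\kappa_r^2\lambda_sR(f^{(r+s/2)})$.

## 4 Proofs

### 4.1 Preparatory lemmas

Assume the conditions of Theorem 3.1, and take $n$ large. The letter $C$ denotes a generic constant, $I\subset(0,\infty)$ is any fixed compact interval with $\tau_1$ in its interior, and $x\wedge y=\min(x,y)$. Put $b=n^{-1/(2r+1)}$ and $h=\tau b$, and define

$$S(\tau)=b^{-2r}\mathrm{SCV}_g(h),\qquad\bar S=ES,\qquad M(\tau)=b^{-2r}\{\mathrm{MISE}(h)+n^{-1}R(f)\}.$$

Because the kernels have compact support, $w$, $\Lambda$ and $|\tilde K|^2$ are even and analytic, and they and all their derivatives are bounded. By (3.1), the Taylor series of $w$ begins with $\kappa_r^2u^{2r}$, and that of $\Lambda$ with $1+2(-1)^{s/2}\lambda_su^s$. Put $v_j(u)=u^{j-2r}w^{(j)}(u)$ for $j=0,1,2$. Then $v_1(0)=2r\kappa_r^2$ and, uniformly over the real line,

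$$v_j(u)=v_j(0)+O(1\wedge u^2),\qquad\Lambda(u)-1=u^s\{2(-1)^{s/2}\lambda_s+O(1\wedge u^2)\}.\tag{4.1}$$

Since $\int u^2\Lambda(u)\,du=2\pi R(L')<\infty$, we may differentiate (2.3) twice under the integral sign. Thus $S$ has two continuous derivatives, and

$$S^{(j)}(\tau)=R(K)\,(1/\tau)^{(j)}+\frac{\tau^{2r-j}}{2\pi}\int t^{2r}v_j(ht)\Lambda(gt)\hat\psi(t)\,dt,\qquad j=0,1,2.\tag{4.2}$$

Successive changes in (4.2) give the other curves. Replacing $\hat\psi$ by $\psi$ gives $\bar S^{(j)}$. Deleting $\Lambda$ as well gives $(M-P)^{(j)}$, where

$$P(\tau)=\frac b{2\pi}\int\{1-|\tilde K(ht)|^2\}\psi(t)\,dt.$$

Finally, replacing $v_j(ht)$ by $v_j(0)$ gives $A^{(j)}$.

The first lemma serves to locate all the minimizers.

**Lemma 4.1** (i) *Let $\Phi(\tau)=R(K)/\tau+\delta(\tau\wedge b^{-1})^{2r}$. For some $\delta>0$, with probability one and for all $\tau>0$,*

$$S(\tau)\ge\Phi(\tau)-Cb/g,\qquad\bar S(\tau)\ge\Phi(\tau)-Cb/g,\qquad M(\tau)\ge\Phi(\tau)-Cb.$$

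(ii) *Suppose continuous functions $W_n\ge\Phi-C$ converge to $A$ uniformly on every $I$, in probability. Then $W_n$ attains its minimum over $(0,\infty)$ with probability tending to one, and any minimizer converges to $\tau_1$ in probability.*

*Proof of Lemma 4.1.* The function $h\mapsto\int_0^{1/d}w(ht)\,dt$ is continuous and positive on $(0,\infty)$. It is asymptotic to a positive multiple of $h^{2r}$ as $h\to0$. It tends to $1/d$ as $h\to\infty$, by the Riemann–Lebesgue lemma. Hence it is at least a positive multiple of $(h\wedge1)^{2r}$. Also $\Lambda(gt)\ge\frac12$ for $|t|\le1/d$, so (2.4) gives

$$\frac1{2\pi}\int w(ht)\Lambda(gt)\hat\psi(t)\,dt\ge\delta(h\wedge1)^{2r}-\frac{R(L)\sup w}{(n-1)g}.$$

Multiplying by $b^{-2r}=nb$ gives the bound for $S$, and taking expectations gives that for $\bar S$. For $M$, use $\psi\ge0$, $\psi\ge\frac12$ on $[0,1/d]$, and $|P|\le Cb$.

For (ii), choose $I$ so that $\Phi-C>A(\tau_1)+1$ outside $I$ for all large $n$. With probability tending to one the minimization is then confined to $I$. There the convergence is uniform, and $A$ has the unique minimizer $\tau_1$. ∎

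The second lemma contains the bias calculation.

**Lemma 4.2** *We have $b=O(g)$ and, uniformly on $I$,*

$$M^{(j)}=A^{(j)}+O(g^2),\qquad\bar S^{(j)}=A^{(j)}+O(g^2),\qquad j=0,1,2.\tag{4.3}$$

*The functions $M$ and $\bar S$ have minimizers $\tau_0=h_0/b$ and $\bar\tau$. Both equal $\tau_1+O(g^2)$, and*

$$\bar\tau-\tau_0=c_1^{-1}\tau_0^{2r-1}c_4g^s+O(g^{2\nu})+O(b^{r+1}).\tag{4.4}$$

*Proof of Lemma 4.2.* By (3.1), $|u^j(d/du)^j\{1-|\tilde K(u)|^2\}|\le C|u|^r$ for $j\le2\le r$. Hence $P^{(j)}=O(b^{r+1})$ on $I$. Since $\int t^{2r+2}\psi(t)\,dt<\infty$, (4.1) and (4.2) give $M^{(j)}=A^{(j)}+O(b^2)$. Lemma 4.1 now shows that $\tau_0$ exists and tends to $\tau_1$, and so $b/g\to c/\tau_1$.

It follows that $v_j(ht)\Lambda(gt)=v_j(0)+O(g^2t^2)$ for $\tau\in I$, which completes (4.3). By Lemma 4.1 again, $\bar\tau$ exists and tends to $\tau_1$. At both minimizers $A'=O(g^2)$, so both equal $\tau_1+O(g^2)$.

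Next, uniformly on $I$,

$$M'(\tau)-\bar S'(\tau)=\frac{\tau^{2r-1}}{2\pi}\int t^{2r}v_1(ht)\{1-\Lambda(gt)\}\psi(t)\,dt+O(b^{r+1}),\tag{4.5}$$

and by (4.1),

$$v_1(ht)\{1-\Lambda(gt)\}=(gt)^s\{(-1)^{(s/2)+1}4r\kappa_r^2\lambda_s+O(1\wedge g^2t^2)\}.$$

To bound the remainder, note that $1\wedge u^2\le C\int_0^1|e^{\mathrm iuy}-1|^2dy$. Parseval's identity, the Hölder condition and the compact support of $f$ give

$$\int t^{2m}(1\wedge g^2t^2)\psi(t)\,dt\le C\int_0^1\!\!\int\{f^{(m)}(x-gy)-f^{(m)}(x)\}^2dx\,dy=O(g^{2q}).\tag{4.6}$$

Now evaluate (4.5) at $\bar\tau$, and use $\bar S'(\bar\tau)=M'(\tau_0)=0$. For some $\tau^*$ between $\tau_0$ and $\bar\tau$,

$$M''(\tau^*)(\bar\tau-\tau_0)=\bar\tau^{2r-1}c_4g^s+O(g^{2\nu})+O(b^{r+1}).$$

Here $M''(\tau^*)=c_1+O(g^2)$ and $\bar\tau=\tau_0+O(g^2)$. Since $s+2\ge2\nu$, (4.4) follows. ∎

The third lemma treats the linear and degenerate parts of a $U$-statistic together. We use the martingale central limit theorem in the following form (Hall and Heyde 1980, Corollary 3.1). Let $\xi_{n1},\ldots,\xi_{nn}$ be martingale differences with respect to $\mathcal F_k=\sigma(X_1,\ldots,X_k)$. If $\sum_kE\xi_{nk}^4\to0$, and $\sum_kE(\xi_{nk}^2\mid\mathcal F_{k-1})\to1$ in probability, then $\sum_k\xi_{nk}\to N(0,1)$ in distribution.

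**Lemma 4.3** *Let $g\to0$ and $ng\to\infty$. Suppose the functions $a=a_n$ and the symmetric functions $G=G_n$ satisfy, for all $x$,*

$$Ea(X)=EG(x,X)=0,\qquad|a|\le C,\qquad|G|\le Cg^{-1/2},\qquad E|G(x,X)|\le Cg^{1/2}.$$

*Put $T=n^{-1/2}\sum_ka(X_k)+n^{-1}\sum_{i<k}G(X_i,X_k)$. If $ET^2\to1$, then $T\to N(0,1)$ in distribution.*

*Proof of Lemma 4.3.* We have $T=n^{-1/2}\sum_kY_k$, where

$$Y_k=a(X_k)+n^{-1/2}\sum_{i<k}G(X_i,X_k)$$

are martingale differences. The hypotheses give $EG(x,X)^2\le C$ and $EG(x,X)^4\le C/g$. Given $X_k$, the terms of the last sum are independent and centred. Hence $EY_k^4\le C\{1+(ng)^{-1}\}$, which gives the fourth moment condition.

Put $e(x)=E\{a(X)G(x,X)\}$ and $\Gamma(x,y)=E\{G(x,X)G(y,X)\}$. Then $V_k=E(Y_k^2\mid\mathcal F_{k-1})$ equals

$$Ea(X)^2+2n^{-1/2}\sum_{i<k}e(X_i)+n^{-1}\sum_{i<k}\Gamma(X_i,X_i)+2n^{-1}\sum_{i<j<k}\Gamma(X_i,X_j).$$

Here $|e|\le Cg^{1/2}$ and $|\Gamma|\le C$. Conditioning on $X$, we also have

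$$E\Gamma(X_1,X_2)^2\le CE|\Gamma(X_1,X_2)|\le CE|G(X_1,X)G(X_2,X)|\le Cg.$$

Within each of the three sums the terms are uncorrelated; for the last sum this is because $E\Gamma(x,X)=0$. Therefore $\operatorname{var}V_k\le C(g+n^{-1})$ for all $k\le n$. So $n^{-1}\sum_kV_k$ has variance tending to zero, and its mean is $ET^2\to1$. ∎

The last lemma describes the random part of the criterion. Put

$$\Delta=S-\bar S,\qquad\sigma_n^2=c_2n^{-2}g^{-(4r+1)}+c_3n^{-1}.$$

**Lemma 4.4** (i) *For $j=0,1,2$, we have $\sup_{\tau\in I}E\{\Delta^{(j)}(\tau)^2\}=O(\sigma_n^2)$.*

(ii) *$\Delta'(\bar\tau)/(\bar\tau^{2r-1}\sigma_n)\to N(0,1)$ in distribution.*

*Proof of Lemma 4.4.* We first check that $c_2,c_3>0$, and that both definitions of $c_2$ amount to

$$c_2=\pi^{-1}R(f)\int\{u^{2r}v_1(cu)\Lambda(u)\}^2du.\tag{4.7}$$

For $c=0$ this is Parseval's identity. For $c>0$ the quantity in braces is $c^{1-2r}(\partial/\partial c)|\tilde F_0|^2=c^{1-2r}(z+\bar z)$, where $z=\tilde F_0\overline{\tilde F_1}$. Then (4.7) follows from $\int|z|^2=2\pi\int F_{11}F_{00}$ and $\int z^2=2\pi\int F_{10}F_{01}$. In particular $c_2>0$.

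If $c_3$ were zero, $f^{(2r)}$ would equal the nonzero constant $(-1)^rR(f^{(r)})$ almost everywhere on $\{f>0\}$. By Taylor's formula $f^{(2r)}$ vanishes at every nonisolated zero of $f$, hence almost everywhere on $\{f=0\}$. This would contradict $\int f^{(2r)}=0$.

(i) By (4.2), $\Delta^{(j)}(\tau)=\tau^{2r-j}(U-EU)$, where

$$U=\frac1{n(n-1)}\sum_{i\ne k}H(X_i-X_k),\qquad\tilde H(t)=g^{-2r}Q(gt),\qquad Q(u)=u^{2r}v_j(uh/g)\Lambda(u).$$

Take $p=r$ if $c=0$, and $p=1$ if $c>0$. Uniformly for $\tau\in I$,

$$|Q(u)|\le Cu^{2p}\Lambda(u).\tag{4.8}$$

For $c=0$ this holds because $v_j$ is bounded. For $c>0$ it holds because $|v_j(u)|\le C|u|^{2-2r}$ and $h/g$ is bounded away from zero. Now $u^{2p}\Lambda(u)$ is the squared modulus of the Fourier transform of $L^{(p)}$, so it is bounded and integrable. From here on the two cases need not be distinguished.

The function $H$ is even. It vanishes outside $[-Cg,Cg]$, because $\tau^{2r-j}H(x)=b^{-2r}(\partial/\partial\tau)^j\int D(y)D(x+y)\,dy$. With (4.8), this gives

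$$\sup|H|\le Cg^{-2r-1},\qquad\int|H|\le Cg^{-2r}.\tag{4.9}$$

Put $\theta=EU$, $\eta=H*f$ and $\bar H(x,y)=H(x-y)-\eta(x)-\eta(y)+\theta$. The decomposition of Hoeffding (1948) is

$$U-\theta=\frac2n\sum_k\{\eta(X_k)-\theta\}+\frac2{n(n-1)}\sum_{i<k}\bar H(X_i,X_k).\tag{4.10}$$

Its terms are uncorrelated, and $E\bar H(X_1,X_2)^2=EH(X_1-X_2)^2-2E\eta(X)^2+\theta^2$, where $\theta^2\le E\eta(X)^2$. As $f$ is bounded, (4.9) gives

$$\operatorname{var}U\le C\{n^{-1}R(\eta)+n^{-2}g^{-(4r+1)}\}.\tag{4.11}$$

Finally, $\tilde\eta(t)=t^{2r}v_j(ht)\Lambda(gt)\tilde f(t)$ is dominated by the square integrable function $Ct^{2r}|\tilde f(t)|$. Hence $R(\eta)\le C$, which proves (i).

(ii) Take $j=1$ and $\tau=\bar\tau$, so that $h/g\to c$. Apply dominated convergence to $\tilde\eta$ and to $Q$, with the bounds just given. By (4.7),

$$R(\eta-\chi)\to0,\qquad2R(f)\,g^{4r+1}R(H)=\pi^{-1}R(f)R(Q)\to c_2,\tag{4.12}$$

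where $\chi=(-1)^r2r\kappa_r^2f^{(2r)}$. Note that $4\operatorname{var}\chi(X)=c_3$.

The density of $X_1-X_2$ is continuous and equals $R(f)$ at the origin, and the support of $H$ shrinks to the origin. Therefore

$$E\bar H(X_1,X_2)^2=\{R(f)+o(1)\}R(H)+O(1)\sim\tfrac12c_2g^{-(4r+1)}.$$

By (4.12), replacing $\eta-\theta$ by $\chi-E\chi(X)$ in the first sum of (4.10) causes an error $o_p(n^{-1/2})$. Thus $(U-\theta)/\sigma_n=T+o_p(1)$, where $T$ is the statistic of Lemma 4.3 with

$$a=\frac{2\{\chi-E\chi(X)\}}{n^{1/2}\sigma_n},\qquad G=\frac{2\bar H}{(n-1)\sigma_n}.$$

The two variances just computed show that $ET^2\to1$. The function $a$ is bounded, since $\chi$ is bounded and $n\sigma_n^2\ge c_3$. The conditions on $G$ follow from (4.9) and $n\sigma_n\ge c_2^{1/2}g^{-2r-1/2}$. Also $ng\to\infty$, since $b=O(g)$. Lemma 4.3 now gives (ii). ∎

### 4.2 Proof of Theorem 3.1

Since $b=O(g)$, we have $\sigma_n^2=O(b)\to0$. By Lemma 4.4(i) and Fubini's theorem,

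$$\sup_I|\Delta|\le|\Delta(\tau_1)|+\int_I|\Delta'|=O_p(\sigma_n).\tag{4.13}$$

Together with (4.3), this shows that $S\to A$ uniformly on every $I$, in probability. By Lemma 4.1, the minimizer $\hat\tau=\hat h/b$ exists with probability tending to one, and $\hat\tau\to\tau_1$ in probability.

On the event $\hat\tau\in I$, the Cauchy–Schwarz inequality and Lemma 4.4(i) give

$$|\Delta'(\hat\tau)-\Delta'(\bar\tau)|^2\le|\hat\tau-\bar\tau|\int_I(\Delta'')^2=o_p(\sigma_n^2).$$

Using $\bar S'(\bar\tau)=0$, the mean value theorem and (4.3), we obtain

$$0=S'(\hat\tau)=\bar S'(\hat\tau)+\Delta'(\hat\tau)=\{c_1+o_p(1)\}(\hat\tau-\bar\tau)+\Delta'(\bar\tau)+o_p(\sigma_n).$$

By Lemma 4.4(ii) and $\bar\tau/\tau_0\to1$, it follows that $\hat\tau-\bar\tau=c_1^{-1}\tau_0^{2r-1}\sigma_nZ_n'$, where $Z_n'\to N(0,1)$ in distribution.

Now add (4.4). Its last term may be absorbed into $Z_n'$, because $b^{r+1}=b^{1/2}n^{-1/2}=o(\sigma_n)$. The result is

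$$\hat\tau-\tau_0=c_1^{-1}\tau_0^{2r-1}\{\sigma_nZ_n+c_4g^s+O(g^{2\nu})\},$$

with a nonrandom remainder. Division by $\tau_0=n^{1/(2r+1)}h_0$ gives (3.5). ∎

### 4.3 Proof of Theorem 3.2

Under (3.4′), Lemma 4.1 is unchanged. Since $\int t^{2r}\psi(t)\,dt<\infty$, (4.1) and dominated convergence give (4.3) with errors $o(1)$. As before, we obtain this first for $M$, deduce $\tau_0\to\tau_1$ and $b/g\to c/\tau_1$, and then obtain it for $\bar S$. The derivations of (4.5), (4.6), (4.8) and (4.11) are also unchanged.

Put $\omega(u)=u^{2(m-r)}(1\wedge u^2)$, so that (4.6) reads $\int t^{2r}\omega(gt)\psi(t)\,dt=O(g^{2\nu})$. Since $s\ge2(m-r)+2$, we have $|1-\Lambda|\le C\omega$. Hence (4.5) is $O(g^{2\nu}+b^{r+1})$. Since $m<2r$, we have $Q(u)^2\le C(1\wedge u^{4r})\le Cu^{2r}\omega(u)$. Hence $R(\eta)=O(g^{2\nu-2r})=O(b^{2\nu-2r})$, where we used $\nu\le r$.

By (4.11), Lemma 4.4(i) therefore holds with $\sigma_n^2$ replaced by $\rho_n^2=n^{-2}g^{-(4r+1)}+b^{2\nu+1}$, which tends to zero. Applying the inequality in (4.13) to $\Delta$ and to $\Delta'$ shows that both are $O_p(\rho_n)$ uniformly on $I$. Lemma 4.1 gives $\hat\tau\to\tau_1$ in probability. Since $b^{r+1}\le\rho_n$,

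$$M'(\hat\tau)-M'(\tau_0)=M'(\hat\tau)-S'(\hat\tau)=O_p(\rho_n+g^{2\nu}).$$

The theorem follows because $M''$ is bounded away from zero on $I$. ∎
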